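# Two Impact-Aware Agents Break Synergistic Traffic Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In synergistic traffic assignment (STA), roads get cheaper as more travelers use them. Bläsius et al. showed that simultaneous best response converges if all agents are *impact-blind*, i.e., ignore how their own move changes the costs. For *impact-aware* agents, they found a cycle of length two. We determine how many aware agents their convergence theorem tolerates, and how badly it fails beyond that number.

With one aware agent, the process always converges. With two aware agents and a third agent of either type, it can enter a cycle whose length is exponential in the number of edges, and deciding whether it converges is PSPACE-complete. This holds on directed networks with polynomially bounded travel times, from the free-flow start, for the cost function of Bläsius et al. with any fixed rational selfishness parameter below 1. Three agents are necessary, as runs of two agents without ties have no cycles longer than two. Finally, if three aware agents each update independently with a fixed probability strictly between 0 and 1, the expected convergence time can still be exponential in the square root of the number of edges.

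## 1 Introduction

Shared vehicles pay off on roads that many travelers have in common. To find such roads, Bläsius, Feilhauer, Jung, Laupichler, Sanders, and Zündorf [1] introduced synergistic traffic assignment, a congestion game whose edge costs fall with the load. Their algorithm starts from free-flow shortest paths and then reroutes all agents at once until nobody moves. In their experiments, an edge with travel time $d(e)$ and load $\ell$ costs

$$c_e^r(\ell)=d(e)\left(r+\frac{1-r}{\ell+1}\right),\tag{1}$$

where $r$ is the selfishness parameter.

They prove that the algorithm converges if the agents are impact-blind. They also remark that blindness matters little in practice when a single agent barely affects the costs. Their example for simultaneous impact-aware updates indeed looks harmless: two agents keep swapping places, which is easy to detect. This leaves two questions. Does convergence need *all* agents to be blind? And can anything worse than a short oscillation happen otherwise?

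We show that the theorem tolerates exactly one aware agent. In fact, the blind agents settle down even if one other agent moves adversarially forever; see Section 4.3. With at most one aware agent and polynomially bounded integer costs, convergence takes polynomially many rounds.

Our main result is that two aware agents and one further agent can simulate any linear-space computation; see Section 4.1. This yields directed networks with polynomially bounded travel times and cycles of length $2^{\Omega(|E|)}$, and it makes convergence PSPACE-complete to decide. As three agents have at most $2^{3|E|}$ strategy profiles, the cycle length is optimal up to the constant in the exponent. The result holds for (1) with every fixed rational $r\in[0,1)$. For $r$ close to 1, all agents together change each edge cost by an arbitrarily small fraction. Thus, small impact gives no protection in the worst case.

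The construction needs little from (1). Consider three aware agents and costs $d(e)f(\ell)$, where $f$ is positive, rational, and strictly decreasing. Runs without ties can have cycles longer than two if and only if $f$ is not affine on $\{1,2,3\}$; see Section 4.2.

A natural remedy for oscillations is to let each agent update only with some probability. In Section 5, we show that this does not restore polynomial convergence for three aware agents.

**Summary of Contributions**

- Exponentially long cycles and PSPACE-completeness for simultaneous best response with three agents, at least two of them aware, on directed networks with small travel times
- Converses for the number of aware agents and, in runs without ties, for the total number of agents and the cost shape
- A lower bound of $2^{\Omega(\sqrt{|E|})}$ expected rounds for three randomly activated aware agents

## 2 Related Work

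**Impact-Blind Agents.** The terms blind and aware go back to Gadea Harder et al. [3]. The work closest to ours is [1]. Our construction is driven by a version of its two-agent swap, and our convergence proof adapts its potential argument. Adversarial players in best-response dynamics were studied by Balcan, Blum, and Mansour [14], with a focus on social cost.

**Sequential Best Response.** Sequential aware best response converges by Rosenthal's potential [2]. In cost-sharing games, it can take exponentially long [4], and finding a Nash equilibrium is PLS-complete [5]. Such results need large numbers, as the potential gives a polynomial bound for polynomially bounded integer costs. Mirrokni and Skopalik [7] prove PSPACE-hardness for the long-run behavior of weighted congestion games with a growing number of players. Ackermann and Skopalik [15] show that equilibrium existence is NP-complete for two players with player-specific edge costs. Those classes have no potential in general. Our games are unweighted, have an exact potential, and have equilibria that can be found in polynomial time.

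**Simultaneous Best Response.** Under symmetric pairwise interactions, parallel updates have period at most two, as shown by Goles and Olivos [8] and Poljak and Sůra [9]. Section 4.2 is their argument in our setting. In random potential games with many actions, two players typically reach a cycle of length two, while simulations suggest that three or more players converge [11]. Convergence under adversarial asynchronous schedules is studied in [12, 13]. We know of no earlier exponential cycles or PSPACE-hardness for simultaneous best response in unweighted network congestion games with a constant number of players.

**Techniques.** Using long edges to keep players on intended paths is standard; see, e.g., Ackermann, Röglin, and Vöcking [6]. Goles et al. [10] make symmetric majority networks compute by means of a block-sequential update schedule. We cannot choose the schedule, so our agents have to generate their own clock.

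## 3 Models and Notation

An instance consists of a directed graph $(V,E)$, a non-increasing cost function $c_e$ for each edge, and $k$ agents. Agent $i$ chooses a simple path $p_i$ from $s_i$ to $t_i$. The load $\ell_e(S)$ of an edge in a profile $S=(p_1,\dots,p_k)$ counts the paths containing it.

### 3.1 Mixed Populations

A *blind* agent evaluates edge $e$ at $c_e(\ell_e(S))$. An *aware* agent evaluates it at $c_e(1+o)$, where $o$ is the number of other agents on $e$. A *best response* is a cheapest path under this evaluation. An agent whose path is a best response is *content* and keeps it. Other ties are broken by an arbitrary fixed polynomial-time rule. A profile is an *equilibrium* if everybody is content.

In each round of *simultaneous best response*, all agents respond to the current profile. The resulting sequence of profiles is a *run*, and it *converges* if it reaches an equilibrium. It is *tie-free* if all best responses along it are unique.

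### 3.2 Cost Shapes

A *shape* is a non-increasing function $f\colon\mathbb N\to\mathbb Q_{>0}$ with $f(0)>f(1)>f(2)>f(3)$. In an *$f$-network*, every edge has a positive integer travel time $d(e)$ and cost $c_e(\ell)=d(e)f(\ell)$. The *free-flow start* puts every agent on a shortest path with respect to $d$.

With three agents, only $f(0),\dots,f(3)$ matter, and we scale these values to be integers. If an agent evaluates $e$ at $d(e)\varphi$, we call $\varphi$ the *factor* of $e$. All factors lie in $[1,f(0)]$. Asymptotic notation treats $f$ as fixed.

## 4 Game Analysis

Table 1 gives an overview. We begin with the lower bounds and then turn to the converses.

| | two agents | three or more agents |
|---|---|---|
| at most one aware | converges (Theorem 4.7) | converges (Theorem 4.7) |
| at least two aware | period at most 2 if tie-free (Proposition 4.5) | exponential cycles, PSPACE-complete (Theorem 4.1) |

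*Table 1: Simultaneous best response in STA. The lower bounds extend to more agents by adding isolated ones.*

### 4.1 Long Best-Response Cycles

Let agents 1 and 2 be aware. Set $\theta=1$ if agent 3 is aware and $\theta=0$ if it is blind. Then an edge outside the path of agent 3 that carries $o$ agents has factor $f(\theta+o)$ for agent 3. Define the positive integers

$$\alpha=f(\theta)-f(\theta+1),\qquad \alpha'=f(\theta+1)-f(\theta+2),\qquad \beta=f(1)-f(2).$$

For rational $r\in[0,1)$, the shape in (1) is strictly convex, so $\alpha>\alpha'$ for both values of $\theta$.

**Theorem 4.1.** *Fix a shape $f$ and a type of agent 3 such that $\alpha\ne\alpha'$. The following holds for simultaneous best response of these three agents in directed $f$-networks from the free-flow start.*

1. *For every $n$, there is a network with $O(n)$ edges and travel times in $O(n^3)$ whose run is tie-free and enters a cycle of length at least $2^n$.*
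2. *Within the same bounds, there is a network whose run converges, but only after at least $2^n$ rounds.*
3. *Deciding whether the run converges is PSPACE-complete, even if travel times are given in unary.*

The idea is as follows. Agents 1 and 2 chase each other, which provides a clock of period two. Agents 1 and 3 take turns on a *track*, where a path encodes a configuration of a cellular automaton. The entering agent overlaps as much as possible with the path of the leaving agent and thereby reads it.

Overlap is symmetric, so the computation has no direction by itself. We therefore use four copies of the encoding in cyclic order. A single edge that all three agents can share makes the next copy more attractive than the previous one. This is where we need $\alpha\neq\alpha'$.

**Keeping agents on their routes.** Our networks consist of short shared edges, called *crossings*, and long edges, called *segments*.

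**Lemma 4.2.** *Consider an $f$-network whose edges are crossings, own segments, and foreign segments. Let $\psi$ be an integer function on the vertices that is constant along crossings, strictly increases along own segments, and strictly decreases along foreign segments. Let each own segment $(u,v)$ have travel time $M(\psi(v)-\psi(u))$ minus a non-negative deduction. Let $D$ bound the sum of all deductions and all travel times of crossings, and let $M>f(0)D$.*

*If all own segments have the same factor, then every path with a foreign segment costs more than every path with the same endpoints and no foreign segment.*

*Proof.* Let $\varphi$ be the common factor and let $\Delta$ be the increase of $\psi$ between the endpoints. Let $D_1$ be the total deduction and $D_2$ the total travel time of the crossings. A path without foreign segments costs at most $\varphi M\Delta+f(0)D_2$. On a path with a foreign segment, the own segments increase $\psi$ by at least $\Delta+1$, so it costs at least $\varphi M(\Delta+1)-f(0)D_1$. The difference is at least $M-f(0)D>0$. ∎

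**The automaton.** Fix a finite set $Q$ with special states $\#$ and $\mathsf{halt}$, and a rule $\delta\colon Q^3\to Q$ with $\delta(a,\mathsf{halt},c)=\mathsf{halt}$ for all $a,c$. A *configuration* is a word $w\in Q^n$ with $n\ge1$, extended by $w_0=w_{n+1}=\#$. Its successor is given by $\delta(w)_j=\delta(w_{j-1},w_j,w_{j+1})$. It is *halting* if it contains $\mathsf{halt}$. Let $w^0$ be the initial configuration and $w^{t+1}=\delta(w^t)$.

**Lanes.** The track has four *lanes*, indexed by $\lambda\in\mathbb Z_4$. A lane is a chain of *cells*, where consecutive cells share a junction vertex. Each cell consists of parallel *branches* between its two junctions. Vertices of the track have integer *positions*. Let $P$ be a sufficiently large constant depending on $Q$.

- Lanes 0 and 2 are *red* and directed towards larger positions. Each has a control cell spanning $[0,P]$ with one branch. For $j=0,\dots,n$, it has a cell $j$ spanning $[(2j+1)P,(2j+3)P]$. This cell has a branch for every pair $(a,b)\in Q^2$, where we require $a=\#$ if $j=0$ and $b=\#$ if $j=n$.
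- Lanes 1 and 3 are *blue* and directed towards smaller positions. Each has a control cell spanning $[0,2P]$ with one branch. For $j=1,\dots,n$, it has a cell $j$ spanning $[2jP,(2j+2)P]$ with a branch for every triple in $Q^3$.

The red lanes share their first junction $\rho$ at position 0 and their last junction $\rho'$ at position $R=(2n+3)P$. The blue lanes share their first junction $\sigma$ at position $B=(2n+2)P$ and their last junction $\tau$ at position 0. All other junctions are distinct.

A *route* traverses one lane, using one branch per cell. The route $x_\lambda(w)$ in lane $\lambda$ encodes the configuration $w$. In cell $j$, it uses the branch $(w_j,w_{j+1})$ if the lane is red and $(w_{j-1},w_j,w_{j+1})$ if it is blue.

**Data crossings.** Each crossing is an edge on two new vertices that lies on exactly one red and one blue branch. It has a positive integer *weight*. We place the following crossings of weight 1 between lanes $\lambda$ and $\lambda+1$.

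- If $\lambda$ is even, the branch $(a,b,c)$ of blue cell $j$ crosses the branch $(a,b)$ of red cell $j-1$ and the branch $(b,c)$ of red cell $j$, as far as these exist. We omit both crossings if $\lambda=0$ and $b=\mathsf{halt}$.
- If $\lambda$ is odd, the branch $(a,b,c)$ of blue cell $j$ crosses all branches of red cell $j-1$ with second entry $\delta(a,b,c)$. It also crosses all branches of red cell $j$ with first entry $\delta(a,b,c)$.

Call $(\lambda,w)$ *final* if $\lambda=0$ and $w$ is halting. Otherwise, its *successor* is $(\lambda+1,w)$ for even $\lambda$ and $(\lambda+1,\delta(w))$ for odd $\lambda$.

A red and a blue route share at most two data crossings per blue cell, hence at most $2n$ in total. Requiring both crossings in every blue cell determines all labels. This gives the following property.

> (∗) A route in lane $\lambda+1$ shares $2n$ data crossings with $x_\lambda(w)$ if and only if $(\lambda,w)$ is not final and the route encodes its successor.

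**Control crossings.** The control branches of lanes $\lambda$ and $\lambda+1$ share a crossing $e_\lambda$. One more crossing $m$ of weight $4\alpha$ lies on two control branches. Its placement and the other weights are as follows.

| case | lanes of $m$ | $e_0$ | $e_1$ | $e_2$ | $e_3$ |
|---|---|---|---|---|---|
| $\alpha>\alpha'$ | 0 and 1 | $1$ | $8\alpha-2$ | $8\alpha-1$ | $4\alpha$ |
| $\alpha<\alpha'$ | 0 and 3 | $4\alpha+2$ | $8\alpha+3$ | $8\alpha+4$ | $1$ |

**Travel times on the track.** We give the crossings distinct integer positions, each in the interior of the intervals of both its cells, with $m$ at position 1. Both endpoints of a crossing get its position. A branch visits its crossings in the direction of its lane. Its remaining edges are segments of its color.

Let $K=(n+2)f(0)$. The travel time of a crossing is $K$ times its weight. The travel time of a segment is $M$ times the absolute difference of its end positions, with two deductions:

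- If the segment leads into a crossing, we deduct the travel time of that crossing.
- We deduct 1 from the first segment of each of the $n+1$ non-control branches of $x_0(w^0)$.

Let $D$ be the sum of all deductions and all travel times of crossings, and let $M=f(0)D+1$. All segments have travel time at least 2, so parallel segments can be subdivided if desired.

Every blue route now has travel time $MB$. A red route $x$ has travel time $MR-b(x)$ with $0\le b(x)\le n+1$, and only $x_0(w^0)$ attains $n+1$. Lemma 4.2 applies to the track with either color as the own color, taking $\psi$ to be the position or its negative.

**The clock.** We add the edge $z=(\tau,\rho)$, three edges $g,h,z'$ on new vertices, and the six terminals. Each agent gets an *idle* path and one or more *active* paths.

| agent | active | idle |
|---|---|---|
| 1 | $s_1$, $g$, a blue route, $z$, $t_1$ | $s_1$, $h$, $z'$, $t_1$ |
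| 2 | $s_2$, $m$, the blue segment from $m$ to $\tau$, $z$, $h$, $t_2$ | $s_2$, $z'$, $g$, $t_2$ |
| 3 | $s_3$, $z$, a red route, $t_3$ | $s_3$, $z'$, $t_3$ |

Consecutive entries that do not already meet are joined by a new edge, called a *link*. Links have travel time 1, with two exceptions: the link from $z'$ to $t_3$ has travel time $MR$, and the link from $z$ to $t_1$ has travel time $L$. Moreover, $d(z)=d(z')=Z$ and $d(g)=d(h)=G$.

To choose these values, let $T$ be $f(0)$ times the total travel time of the track and of all links except the one from $z$ to $t_1$. Let $\Gamma=4\alpha+1+2n$ if $\alpha>\alpha'$, and $\Gamma=4\alpha+2+2n$ otherwise. Set

$$Z=T+1,\qquad T'=T+2Zf(0),\qquad G=Jf(1)-K\Gamma+1,\qquad L=J\beta-MB+1,$$

where $J$ is the least integer for which $G>T'$ and $L\ge1$.

The network has $O(n)$ edges. We have $K=O(n)$ and $M=O(n^2)$, and each segment spans $O(1)$ positions. Thus, all travel times are in $O(n^3)$.

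Origins have no incoming edges and destinations have no outgoing edges. Inside the track, $\tau$ has no outgoing edge and $\rho$ has no incoming edge. Following the links therefore gives the classification below. A *track path* is an active path whose part inside the track may be replaced by any path in the track with the same endpoints.

- Every path of agent 1 uses $g$ or $h$. If it avoids $g$, it is idle. If it avoids $h$, it is a track path.
- Every path of agent 2 uses $g$ or $h$. If it avoids $h$, it is idle. If it avoids $g$, it is a track path.
- A path of agent 3 that avoids $g$ and $h$ is idle or a track path. Any other path costs at least $G>T'$, which exceeds the cost of the idle path, so it is never chosen.

**The simulation.** We define profiles $S_\lambda(w)$. For even $\lambda$, agents 1 and 2 are idle and agent 3 is active on $x_\lambda(w)$. For odd $\lambda$, agent 1 is active on $x_\lambda(w)$, agent 2 is active, and agent 3 is idle.

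**Lemma 4.3.** *The unique free-flow start is $S_0(w^0)$.*

*Proof.* The idle paths of agents 1 and 2 have travel time $G+Z+3$. Their track paths contain one of $g$ and $h$, the edge $z$, three links, and further edges, so they are longer. Paths with both $g$ and $h$ have travel time at least $2G>G+Z+3$.

By Lemma 4.2, the shortest track path of agent 3 follows a red route, and thus $x_0(w^0)$. Its travel time is $Z+MR+1-n$, while the idle path has travel time $Z+MR+1$. ∎

**Lemma 4.4.** *If $(\lambda,w)$ has the successor $(\lambda+1,w')$, then all best responses to $S_\lambda(w)$ are unique and form $S_{\lambda+1}(w')$. If $(\lambda,w)$ is final, the run from $S_\lambda(w)$ converges within two rounds.*

*Proof.* We first consider the clock, then the choice of routes, and finally the end of the run.

*The clock.* Assume that all agents are active or idle.

(a) Agent 1 uses exactly one of $g$ and $h$. For agent 2, a path using only that edge of the two costs at most $Gf(2)+T'$. A path using the other costs at least $Gf(1)$, which is more. Thus, if agent 1 is active, agent 2 responds with its idle path. If agent 1 is idle, agent 2 responds with a track path. In this case, no other agent uses a blue segment, so it is the active path by Lemma 4.2.

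(b) If agent 2 is active, the idle path of agent 1 costs at most $Gf(2)+T'$. All its other paths use $g$ and cost at least $Gf(1)$. Thus, agent 1 responds with its idle path.

(c) In $S_\lambda(w)$, agent 3 is alone on one of $z$ and $z'$, which has factor $f(1)$. The other one carries agents 1 and 2 and has factor $f(\theta+2)\le f(2)$. As $Zf(2)+T<Zf(1)$, agent 3 responds with its idle path for even $\lambda$ and with a track path for odd $\lambda$.

*Scores.* It remains to determine the response of the *reader*, which is agent 1 for even $\lambda$ and agent 3 for odd $\lambda$. Nobody uses a segment of the reader's color in $S_\lambda(w)$. By Lemma 4.2, every cheapest track path of the reader follows a route $y$ in lane $\lambda+1$ or $\lambda-1$. We write the cost of this route as

$$MBf(1)-\beta K\operatorname{sc}(y)\quad\text{for agent 1},\qquad (MR-b(y))f(\theta)-\alpha K\operatorname{sc}(y)\quad\text{for agent 3}.$$

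For agent 1, the *score* $\operatorname{sc}(y)$ is the total weight of the crossings that $y$ shares with $x_\lambda(w)$. The same holds for agent 3, except that $m$ also carries agent 2. If $y$ contains $m$, then $m$ contributes $4\alpha$ when agent 1 is not on it. When agent 1 is on it, the saving is $4\alpha K(\alpha+\alpha')$, so it contributes $4\alpha+4\alpha'$. Altogether, the control crossings contribute the following amounts.

| $\lambda$ | $\alpha>\alpha'$, lane $\lambda+1$ | $\alpha>\alpha'$, lane $\lambda-1$ | $\alpha<\alpha'$, lane $\lambda+1$ | $\alpha<\alpha'$, lane $\lambda-1$ |
|---|---|---|---|---|
| 0 | $4\alpha+1$ | $4\alpha$ | $4\alpha+2$ | $4\alpha+1$ |
| 1 | $8\alpha-2$ | $4\alpha+4\alpha'+1$ | $8\alpha+3$ | $8\alpha+2$ |
| 2 | $8\alpha-1$ | $8\alpha-2$ | $8\alpha+4$ | $8\alpha+3$ |
| 3 | $8\alpha$ | $8\alpha-1$ | $4\alpha+4\alpha'+1$ | $8\alpha+4$ |

As $|\alpha-\alpha'|\ge1$, lane $\lambda+1$ is ahead by at least 1 in every case. Combining this with (∗) gives two facts.

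- If $(\lambda,w)$ is not final, the score of $x_{\lambda+1}(w')$ exceeds all other scores by at least 1. For even $\lambda$, it is at least $\Gamma$.
- If $(\lambda,w)$ is final, all scores are at most $\Gamma-1$.

*The reader's response.* For odd $\lambda$, we have $0\le b(y)f(\theta)<K$. Thus, agent 3 picks the route of highest score, which is $x_{\lambda+1}(w')$.

For even $\lambda$, the idle path of agent 1 costs $(G+3)f(1)+Zf(2)$. Paths with both $g$ and $h$ cost at least $Gf(1)+Gf(2)$, which is more. The active path along $y$ costs

$$(2+L+MB)f(1)+(G+Z)f(2)-\beta K\operatorname{sc}(y).$$

Subtracting the cost of the idle path leaves

$$(L+MB-1)f(1)-\beta\bigl(G+K\operatorname{sc}(y)\bigr)=\beta\bigl(K(\Gamma-\operatorname{sc}(y))-1\bigr).$$

This is negative if $\operatorname{sc}(y)\ge\Gamma$ and positive otherwise. Hence, agent 1 moves to $x_{\lambda+1}(w')$ if $(\lambda,w)$ is not final. Together with (a)–(c), this proves the first claim.

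*The final case.* If $(\lambda,w)$ is final, then after one round agents 1 and 3 are idle and agent 2 is active. By (a) and (b), agents 1 and 2 are now content, whether agent 3 is idle or active.

A blind agent 3 sees factor $f(2)$ on $z'$ and $f(1)$ on $z$, so it is content as well. An aware agent 3 either stays or, by Lemma 4.2, moves to an active path. Its evaluation does not depend on its own path, so it is content afterwards. ∎

*Proof of Theorem 4.1.* By Lemmas 4.3 and 4.4, the run is

$$S_0(w^0),\ S_1(w^0),\ S_2(w^1),\ S_3(w^1),\ S_0(w^2),\ \dots$$

until it meets a final pair. Halting configurations stay halting. Thus, the run converges if and only if some $w^t$ is halting, and otherwise it is tie-free.

For part 1, let each position of the automaton hold a bit and a carry, both initially 0. A position with bit $b$ receives the carry $c$ of its left neighbor, where $\#$ always supplies $c=1$. Its new bit is $b\oplus c$ and its new carry is $b\wedge c$. The configurations eventually repeat with some least period $\pi$. Over one period, each bit flips equally often in both directions, so each position emits half as many carries as it receives. The first position receives $\pi$ carries, hence $2^n$ divides $\pi$. Distinct configurations give distinct profiles, so the cycle of the run has length at least $2^n$.

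For part 2, let the position whose right neighbor is $\#$ enter $\mathsf{halt}$ instead of emitting a carry. This happens eventually, but only after the first position has received at least $2^n$ carries.

For part 3, fix a deterministic linear-space Turing machine for a PSPACE-complete language, such as true quantified Boolean formulas. The usual cellular automaton for it stores a tape symbol at each position, together with the machine state at the head position. We let acceptance produce $\mathsf{halt}$ and let rejecting configurations remain unchanged. The network can be built in polynomial time even with unary travel times, and its run converges exactly if the machine accepts. For membership in PSPACE, it suffices to simulate $2^{3|E|}$ rounds with a binary counter. ∎

### 4.2 Short Best-Response Cycles

If the costs are affine, the effects of other agents on an edge simply add up. Then the classical argument for symmetric interactions applies.

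**Proposition 4.5 (after [8, 9]).** *Let all $k$ agents be aware and let every $c_e$ be affine on $\{1,\dots,k\}$. Then every tie-free run of simultaneous best response converges or enters a cycle of length two.*

*Proof.* Write $c_e(1+o)=a_e-b_eo$ and extend $a$ and $b$ additively to sets of edges. The function

$$\Psi(S,S')=\sum_i a(p_i)+\sum_i a(p_i')-\sum_{i\ne j}b(p_i'\cap p_j)$$

is symmetric in $S$ and $S'$. For fixed $S$, its minimizers are the profiles of best responses to $S$. In a tie-free run $S^0,S^1,\dots$, we thus have

$$\Psi(S^{t+1},S^{t+2})<\Psi(S^{t+1},S^t)=\Psi(S^t,S^{t+1})$$

unless $S^{t+2}=S^t$. As $\Psi$ takes finitely many values, the latter holds eventually. ∎

Every function is affine on $\{1,2\}$, so this covers all games with two agents who are both aware. Together with Theorem 4.1, it also classifies the shapes for three aware agents.

**Corollary 4.6.** *Fix a shape $f$ and consider simultaneous best response of three aware agents in directed $f$-networks. If $f(1)-f(2)=f(2)-f(3)$, tie-free runs have no cycles longer than two. Otherwise, they can have cycles of length $2^{\Omega(|E|)}$.*

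### 4.3 Convergence with One Impact-Aware Agent

The proof in [1, Section 4.2] bounds the change of Rosenthal's potential by the change in cost that the agents anticipate. This bound has one unit of load to spare. We use it by leaving one agent out of the potential.

**Theorem 4.7.** *Consider STA with arbitrary non-increasing costs, where any subset of the agents updates in each round and all agents except agent 1 are blind.*

1. *The blind agents move only finitely often, no matter how agent 1 behaves.*
2. *If agent 1 plays aware best response, the profile changes in only finitely many rounds. For integer costs in $[0,C]$, there are at most $2k|E|C+1$ such rounds.*

*In particular, simultaneous best response with one aware agent converges.*

*Proof.* Let $b_e$ be the number of blind agents on $e$, and let $\Phi=\sum_e\sum_{j=1}^{b_e}c_e(j)$. Wherever agent 1 is, the blind agents evaluate $e$ at a common value $\gamma_e$ with $c_e(b_e+1)\le\gamma_e\le c_e(b_e)$.

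Suppose that a round changes $b_e$ to $b_e'$. Each term added to the inner sum is at most $c_e(b_e+1)\le\gamma_e$, and each term removed is at least $c_e(b_e)\ge\gamma_e$. Hence,

$$\Phi'-\Phi\le\sum_e\gamma_e(b_e'-b_e)=\sum_{i\ge2}\Bigl(\sum_{e\in p_i'}\gamma_e-\sum_{e\in p_i}\gamma_e\Bigr).$$

The right-hand side is negative whenever a blind agent moves. As $\Phi$ takes finitely many values and does not depend on agent 1, part 1 follows. For integer costs in $[0,C]$, blind agents move in at most $k|E|C$ rounds.

If an aware agent 1 moves in rounds $t<t'$, its evaluation must have changed. So a blind agent moved in one of the rounds $t,\dots,t'-1$. The number of moves of agent 1 thus exceeds the number of rounds with blind moves by at most one, which gives part 2. ∎

## 5 Random Activation

The construction in Section 4.1 relies on exact synchrony. Suppose instead that, in each round, each agent updates independently with a fixed probability $q\in(0,1)$. Outside an equilibrium, the profile then changes with probability at least $q$. With one aware agent and integer costs in $[0,C]$, Theorem 4.7 bounds the expected convergence time by $(2k|E|C+1)/q$.

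If all agents are aware, the process still converges almost surely, as every finite sequential schedule has positive probability. However, this can take very long. In the following example, two agents climb a ladder while an accidental simultaneous move sends them back to the bottom.

**Theorem 5.1.** *Fix a shape $f$ and $q\in(0,1)$. For every $n$, there is a directed $f$-network with three aware agents, $O(n^2)$ edges, and polynomially bounded travel times in which randomly activated best response from the free-flow start takes $2^{\Omega(n)}$ expected rounds to converge.*

*Proof.* We first analyze a game with a common payoff and then realize it as a network.

*The game.* Agent 1 picks $(a,i)\in\{0,1\}\times\{0,\dots,n\}$, agent 2 picks $b\in\{0,1\}$, and agent 3 picks $j\in\{0,\dots,n\}$. Initially, all four values are 0. Let $\Lambda(i,j)=5(i+j+1)$ if $j\in\{i,i+1\}$, and $\Lambda(i,j)=0$ otherwise. Let $W=10n+8$, $\varepsilon_0=2W$, and $\varepsilon_j=(-1)^j$ for $j\ge1$. All agents maximize

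$$\Pi=\Lambda(i,j)+(a+b)\varepsilon_j-3W\cdot\mathbf 1[j=0]-3Wab.$$

Using $0\le\Lambda\le W-3$, we get the following unique best responses.

- Agent 1 sets $i=j$. It sets $a=1$ exactly if $b=0$ and $j$ is even.
- Agent 2 sets $b=1$ exactly if $a=0$ and $j$ is even.
- Agent 3 sets $j=0$ if $a=b=1$, and $j=\min(i+1,n)$ otherwise.

Thus, the height $H=\max(i,j)$ grows by at most 1 per round, and every equilibrium has $H=n$.

From any profile with $H\le n-2$, the following schedule of at most eight rounds leads to $H=0$.

1. Activate $\{1\}$, which gives $i=j$ and $ab=0$.
2. If $j$ is even, activate $\{3\}$ and then $\{1\}$. In either case, $i=j$ is now odd and $a=0$.
3. Activate $\{2\}$ and then $\{3\}$. Now $a=b=0$ and $j$ is even.
4. Activate $\{1,2\}$, which gives $a=b=1$.
5. Activate $\{3\}$ and then $\{1\}$, which gives $i=j=0$.

This schedule has probability at least $\eta=\min(q,1-q)^{24}$.

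Start an *attempt* whenever $H=0$, and divide its first rounds into $\lfloor(n-1)/8\rfloor$ blocks of eight. During these blocks $H<n$, and each begins with $H\le n-2$. Conditioned on the past, each block ends the attempt with probability at least $\eta$. An attempt therefore reaches $H=n$ with probability at most $(1-\eta)^{\lfloor(n-1)/8\rfloor}$. The expected number of attempts, and hence of rounds, is $2^{\Omega(n)}$.

*The network.* Every term of $\Pi$ involves at most two agents. Up to an additive constant, we can thus write $\Pi=\Pi_{12}+\Pi_{13}+\Pi_{23}$, where each summand depends only on the two indicated agents and takes positive integer values in $O(n)$.

Number the strategies of each agent from 1 to at most $N=2n+2$. In the plane $u_1+u_2+u_3=0$, represent strategy $s$ of agent $v$ by the line $u_v=s$. Direct it towards increasing $\psi_v=u_{v+1}-u_{v+2}$, with indices modulo 3. Along this line, both $\psi_{v+1}$ and $\psi_{v+2}$ strictly decrease.

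Two lines of different agents $v,v'$ meet in one integer point. Its third coordinate is negative, so it lies on no other line. We replace it by a crossing with travel time $2f(1)\Pi_{vv'}$, evaluated at the two strategies.

Each line of agent $v$ becomes a path from $s_v$ through its crossings to $t_v$, where we set $\psi_v(s_v)=-4N$ and $\psi_v(t_v)=4N$. A segment of this path has travel time $M$ times its increase in $\psi_v$, minus the travel time of the crossing it leads into, if any. We deduct another 1 from the first segment of each initial strategy and choose $M=f(0)D+1$ as before. The network has $O(n^2)$ edges and polynomially bounded travel times.

Agent $v$ cannot use edges at the terminals of other agents, and Lemma 4.2 applies to the remaining network with $\psi_v$. Hence, the free-flow start consists of the initial strategies. While the other agents follow lines, all own segments of agent $v$ have factor $f(1)$, so its best response is again a line.

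For fixed strategies of the others, the cost of a line is a constant minus $2f(1)\beta\Pi$, with a further reduction of $f(1)$ for the initial strategy. This reduction cannot reverse a strict preference in the integer-valued $\Pi$. The network thus has the same runs as the game. ∎

## 6 Conclusions and Future Work

Simultaneous best response in STA is guaranteed to converge with one impact-aware agent, but not with two. Once a third agent is present, the failure goes well beyond a short oscillation. On directed networks with the cost function (1) and fixed rational $r<1$, no polynomial-time test recognizes the converging instances unless $\mathrm P=\mathrm{PSPACE}$.

Our networks are worst-case constructions and say little about measured travel demand. They rely on one-way roads that different agents traverse in opposite orders, so it would be interesting to know whether a constant number of agents suffices in undirected networks. We also leave open whether Theorem 5.1 holds with only two aware agents.
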